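# Suboptimal Fixed Points of Policy Iteration in a Nonidling Multiclass Queueing Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the scheduling of a Markovian queueing network, average cost policy iteration is known to converge to the optimal cost when the initial policy satisfies a quadratic drift condition. It is shown here that stability of the initial policy is not enough. We construct a single network with deterministic routing, several arrival streams, nonidling servers, and finite optimal mean population. For every $L$ it admits an initial policy, geometrically ergodic from each initial state, from which the algorithm never brings the mean population below $L$, however ties are broken. It also admits stable policies of arbitrarily large cost that are exact fixed points of the algorithm. Such a policy solves the optimality equation with its own cost and relative value function, and no change at finitely many states improves it.**

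***Index Terms*—Average cost optimality equation, counterexample, Markov decision processes, multiclass queueing networks, policy iteration.**

## I. Introduction

The policy iteration algorithm (PIA) of Howard [10] evaluates a policy, replaces it by one that is greedy for the resulting relative value function, and repeats. Its behavior for unbounded costs was analyzed by Meyn [12]. Given a norm-like cost and an accessibility condition, he proved that a single *regular* initial policy makes every iterate regular and makes the relative value functions converge. For a queueing network, regularity means that the expected cost incurred before emptying is finite from every state.

Optimality of the limit is a separate matter. For networks it is proved in [12, Th. 7.2] assuming that the initial policy $w_0$ has an $L_2$-stable fluid model. By [12, Th. 7.1] this amounts to a drift inequality

$$\mathcal D_{w_0}V(x)\le -|x|+\kappa\qquad\text{for all }x, \tag{1}$$

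where $\mathcal D_{w_0}$ is the generator, $|x|$ is the total population, $V$ grows quadratically, and $\kappa$ is a constant. Later work also relies on a well-behaved initialization: see [4] for value iteration and [5], [9] for policy gradient methods.

One might expect regularity alone to suffice for a network. The cost is linear, the jumps are bounded and spatially homogeneous, the action sets are finite, and the empty state is accessible under every policy. We show that it does not suffice. For one fixed network and every $L$, the following hold.

1. There is a regular policy $w_0$ that satisfies (1), except that $\kappa$ is replaced by a function $\kappa(x)$ *that never increases along a trajectory*. Thus (1) holds on the set of states reachable from any given initial state.
2. Starting from $w_0$, every iterate of the PIA has cost at least $L$, and so does every limiting policy. The same is true if only some of the improving changes are made at each step.
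3. Some regular policy of cost at least $L$ is a fixed point of the PIA.

The closest earlier examples concern nonuniqueness for the optimality equation. A controlled diffusion with a continuum of solutions is given in [2, Sec. 3.8.1]. As Arapostathis [1] points out, its spurious solutions are easily detected, because the constant in the equation is not the cost of the greedy policy. They are therefore not fixed points of the PIA. Indeed, [1, Th. 1.1] states that fixed points are optimal for nondegenerate diffusions with bounded near-monotone cost. Item 3 shows that this verification principle is false for networks. Policy iteration is also known to stall in some total cost problems [3], and value iteration can perform poorly in networks when started from zero [4]. To our knowledge, there was no previous example of a network with linear cost in which the average cost PIA fails from a regular policy.

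The construction uses the network of Kumar and Seidman [11] and Rybko and Stolyar [14]. It also uses the virtual station principle, by which a network can be unstable if certain buffers are never served together [6]. Gamarnik and Meyn [8] combined stable and unstable policies for that network to obtain a different counterexample, and Gamarnik and Katz [7] used copies of it to store counters. Those authors are free to prescribe the policy. The difficulty here is that the bad behavior must survive optimization at every state.

We adopt the cost and the nonidling constraint of [12, Sec. VII]. Our network has many routes, whereas that section is written for a single route. The positive result extends to many routes (Theorem 2.3). We do not settle whether a counterexample exists with a single route.

Section II collects bounds on the algorithm, and Section III presents the network and the main theorem. The initial policy is built in Section IV, and the theorem is proved in Section V. Two technical estimates are deferred to the appendixes.

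## II. Networks and the Policy Iteration Algorithm

### A. The Model

There are $K$ buffers, each located at a single-server station. The buffers are partitioned into *routes*, and a customer visits the buffers of its route in order and then leaves. Each route has Poisson arrivals of rate one. Service times are exponential, with rates at least one. The sum of all arrival and service rates is denoted $\Lambda$.

The state $\Phi_t\in\mathbf X=\mathbb Z_+^K$ lists the buffer contents, and the cost rate is $|x|=\sum_i x_i$. An *action* $u$ selects one nonempty buffer at each nonempty station, so that service is preemptive and nonidling. A *policy* $w$ assigns an action to each state. A transition caused by a service completion is called a *move*.

We work in continuous time, with generator $\mathcal D_u$. The discrete-time model used in [12] has transition matrix $P_u=I+\mathcal D_u/\Lambda$. It has the same average costs and the same PIA iterates.

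Let $\sigma=\inf\{t\ge0:\Phi_t=0\}$. The policy $w$ is *regular* if $\mathbf E_x^w\int_0^\sigma|\Phi_t|\,dt<\infty$ for every $x$. Whenever this expectation is finite, put

$$T_w(x)=\mathbf E^w_x[\sigma],\qquad g_{w,\eta}(x)=\mathbf E^w_x\int_0^\sigma(|\Phi_t|-\eta)\,dt .$$

A regular policy has a finite average cost $\eta_w$. Its relative value function $h_w=g_{w,\eta_w}$ solves Poisson's equation

$$|x|+\mathcal D_wh_w(x)=\eta_w,\qquad x\in\mathbf X. \tag{2}$$

Write $\sum_e$ for the sum over the states $e$ reached from $0$ by one arrival. At $x=0$, equation (2) reads $\sum_eh_w(e)=\eta_w$. Since $g_{w,\eta}=h_w+(\eta_w-\eta)T_w$, it follows that

$$\sum_e g_{w,\eta}(e)-\eta=(\eta_w-\eta)\Big(1+\sum_eT_w(e)\Big). \tag{3}$$

Let $\eta_*$ be the infimum of $\eta_w$ over regular policies. The average cost optimality equation is

$$\min_u\,[\,|x|+\mathcal D_uh(x)\,]=\eta,\qquad x\in\mathbf X. \tag{4}$$

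We use the following form of the standard comparison theorem.

*Lemma 2.1:* For each $L\ge0$ there is $b(L)<\infty$ such that the following hold for every policy $w$ and every $\eta\in[0,L]$.

1. If $\mathbf E_x^w\int_0^\sigma|\Phi_t|\,dt<\infty$, then $g_{w,\eta}(x)\ge T_w(x)-b(L)$.
2. Let $Z$ be a set that the chain cannot leave under $w$. Suppose that $g$ is bounded below, $g(0)=0$, and $|x|+\mathcal D_wg(x)\le\eta$ on $Z\setminus\{0\}$. Then the expectation in 1) is finite on $Z$, and $g\ge g_{w,\eta}$ on $Z$.

*Proof:* Let $F=\{x:|x|<L+1\}$ and $\ell=\lceil K(L+1)\rceil$. At a nonzero state the next jump is a move with probability at least $1/\Lambda$. From $F$, at most $\ell$ consecutive moves empty the network. Hence the expected number of visits to $F$ before $\sigma$ is at most $\ell\Lambda^\ell$. Each visit has mean duration at most one, and

$$|x|-\eta\ge1-(L+1)\mathbf 1_F(x).$$

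This gives 1) with $b(L)=(L+1)\ell\Lambda^\ell$.

For 2), let $\tau_n$ be the minimum of $\sigma$, $n$, and the first time at which $|\Phi_t|\ge n$. Dynkin's formula gives

$$g(x)\ge \mathbf E_x^w\Big[\int_0^{\tau_n}(|\Phi_t|-\eta)\,dt+g(\Phi_{\tau_n})\Big].$$

The two displays bound $\mathbf E_x^w[\tau_n]$ uniformly in $n$, and then also $\mathbf E_x^w\int_0^{\tau_n}|\Phi_t|\,dt$. Let $n\to\infty$ and apply Fatou's lemma to the last term. □

### B. Improving Sequences

For a sequence of policies, write $h_n=h_{w_n}$ and $\eta_n=\eta_{w_n}$. The PIA takes $w_n(x)$ to be any minimizer of $\mathcal D_uh_{n-1}(x)$. By (2), this implies

$$|x|+\mathcal D_{w_n}h_{n-1}(x)\le\eta_{n-1},\qquad x\in\mathbf X. \tag{5}$$

Any sequence satisfying (5) will be called *improving*. The next two results are versions of [12, Th. 3.1] and [12, Th. 7.2]. We include their short proofs in the present setting.

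*Lemma 2.2:* Let $w_0$ be regular and $b=b(\eta_0)$. Along any improving sequence the policies are regular, the costs $\eta_n$ are nonincreasing, the functions $h_n$ converge pointwise, and

$$T_{w_n}\le h_n+b\le e^{\eta_0}(h_0+b). \tag{6}$$

*Proof:* We use induction on $n$. By Lemma 2.1 and (5), $w_n$ is regular and

$$h_{n-1}\ge g_{w_n,\eta_{n-1}}=h_n-(\eta_{n-1}-\eta_n)T_{w_n}.$$

Summing over the states $e$ and using (3) gives $\eta_n\le\eta_{n-1}$. Lemma 2.1 also gives $T_{w_n}\le h_{n-1}+b$ and $T_{w_n}\le h_n+b$. Therefore

$$0\le h_n+b\le(1+\eta_{n-1}-\eta_n)(h_{n-1}+b),$$

so $e^{\eta_n}(h_n+b)$ is nonincreasing in $n$. □

*Theorem 2.3:* If $w_0$ is regular and $h_0(x)\le C(1+|x|^2)$ for some $C$ and all $x$, then the costs generated by the PIA converge to $\eta_*$.

*Proof:* Let $(h,\eta)$ be the limit of $(h_n,\eta_n)$. Since $\mathcal D_uh_{n-1}\ge\mathcal D_{w_n}h_{n-1}$, equation (2) gives $|x|+\mathcal D_uh(x)\ge\eta$ for every action $u$.

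Let $w$ be regular and $R(x)=\mathbf E^w_x\int_0^\sigma|\Phi_t|\,dt$. Customers leave one at a time, so $R(x)\ge|x|^2/(2\Lambda)$. By (6), $h$ is therefore at most a constant multiple of $R$. Since $\mathbf E_x^w[R(\Phi_{t\wedge\sigma})]\to0$, Dynkin's formula yields $h\le g_{w,\eta}$. Finally $\sum_eh(e)=\eta$, so (3) gives $\eta_w\ge\eta$. □

## III. The Network and the Main Result

The network is assembled from two kinds of *components*. The name of a buffer will also denote its content.

An *oscillator* is a copy of the network of [11], [14]. Station $A$ serves buffers $p,q'$, and station $A'$ serves buffers $p',q$. Customers follow $p\to q$ or $p'\to q'$.

A *loop* has two stations $B,C$ and two customer types. For $j=1,2$, type $j$ follows $a_j\to c_j\to r_j$. Station $C$ serves $c_1,c_2$, and station $B$ serves the other four buffers.

The service rates are as follows.

| Buffer | $p,\ p'$ | $q,\ q'$ | $a_1,\ a_2,\ r_1$ | $c_1$ | $c_2$ | $r_2$ |
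|---|---|---|---|---|---|---|
| Rate | $200$ | $3/2$ | $200$ | $5/4$ | $12$ | $10$ |

The mean service times of the two types in a loop total

$$\rho_1=0.81,\qquad \rho_2=\tfrac1{200}+\tfrac1{12}+\tfrac1{10}<0.19 ,$$

so that $\rho_1+\rho_2<1$.

The network $\mathcal N$ has 32 oscillators and 35 loops. Each oscillator is paired with one loop, called its *register*, whose type 1 customers are those leaving $q$. The pair thus has three routes:

$$p\to q\to a_1\to c_1\to r_1,\qquad p'\to q',\qquad a_2\to c_2\to r_2 .$$

The remaining three loops are called *keys*, and both of their types arrive from outside. In all there are 134 stations, 338 buffers, and 102 routes. Every station has load below $0.9$.

*Theorem 3.1:* The network $\mathcal N$ has $\eta_*<\infty$. There is a quadratic form $V$, positive on $\mathbf X\setminus\{0\}$, such that for every $L>0$ there are regular policies $w_0$ and $w^\circ$ with the following properties.

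1. $\mathcal D_{w_0}V(x)\le-|x|+\kappa(x)$ for all $x$, where $\kappa$ is finite-valued and does not increase along any transition under $w_0$. On the set of states reachable under $w_0$ from any given state, the chain is geometrically ergodic and $h_0$ is bounded by a quadratic.
2. Every improving sequence starting from $w_0$, and in particular every run of the PIA, has $\eta_n\ge L$ for all $n$. Every pointwise accumulation point of such a sequence is regular and has cost at least $L$.
3. $\eta_{w^\circ}\ge L$, the pair $(h_{w^\circ},\eta_{w^\circ})$ solves (4), and $w^\circ$ attains the minimum in (4) at every state.

Part 1) falls short of the hypothesis of Theorem 2.3 in only one respect: the constant $C$ may depend on the initial state. Part 2) shows that without this uniformity there is no bound at all on the limiting cost.

*Corollary 3.2:* Every policy that differs from $w^\circ$ at only finitely many states is regular and has cost at least $\eta_{w^\circ}$.

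The proof forbids a finite set of moves, chosen so that any policy avoiding them sometimes drives the oscillators through a long unstable excursion. To prevent the algorithm from adopting these moves, we make their endpoints very expensive. This is done by forbidding a second finite set of moves, which forces much longer excursions from those endpoints, and so on indefinitely.

The excursions at each level must run through states that $w_0$ cannot reach from earlier levels. For this purpose they carry a *mark*. A key creates the mark, and the registers pass it from one to another while the excursion lasts.

## IV. Construction of the Initial Policy

### A. Invariant Sets

Put $d=c_1$ in a register and $d=c_1-c_2$ in a key. For an integer $\theta\ge2$ and $M\in\{1,2,\dots,\infty\}$, let $S(\theta,M)$ be the set of states satisfying the following conditions.

- **C1)** In each oscillator, $qq'=0$, or $\max(q,q')\le\theta$, or $p+p'\ge M$.
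- **C2)** In each loop, if $r_2>0$ then $d\le\theta$.
- **C3)** In each register, if $r_1>0$ and $c_2>0$ then $d\ne\theta-1$.
- **C4)** In each key, if $r_1>0$ and $c_2>\theta$ then $d\ge\theta-1$.

Each condition concerns a single component, and all of them hold when $|x|\le\theta-2$.

Define the policy $f(\theta,M)$ as follows.

- Both stations of an oscillator give priority to the fast buffers $p,p'$ if $p+p'>M$, and to the slow buffers $q,q'$ otherwise.
- Station $B$ of each loop uses the priority order $r_1,r_2,a_1,a_2$.
- When $c_1$ and $c_2$ are both nonempty, station $C$ serves $c_2$ if $d=\theta$ in a register, or if $d<\theta$ in a key. Otherwise it serves $c_1$.

*Lemma 4.1:* Neither an arrival, nor a service completion at a buffer $r_j$, nor a move made under $f(\theta,M)$ leads out of $S(\theta,M)$.

*Proof:* The first two assertions are immediate. Note also that the buffers $a_j$ do not appear in C1)–C4).

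Consider a move in an oscillator. If $p+p'>M$ before it, then $p+p'\ge M$ after it. Otherwise, a completion at $p$ occurs only when $q'=0$, and one at $p'$ only when $q=0$, so that $qq'=0$ afterwards. Completions at $q$ and $q'$ preserve each alternative in C1).

In a loop, a completion at $a_j$ occurs only when $r_1=r_2=0$, and C2)–C4) then hold vacuously afterwards.

A completion at $c_2$ in a register occurs only when $d\in\{0,\theta\}$, and it leaves $d$ unchanged. In a key it occurs only when $d<\theta$. It then raises $d$ by one, lowers $c_2$, and leaves $r_1$ unchanged. In both cases the conditions persist.

A completion at $c_1$ lowers $d$ by one and leaves $r_2$ unchanged, so C2) persists. If $c_2>0$, it occurs only when $d\ne\theta$ in a register, or $d\ge\theta$ in a key. Hence C3) and C4) persist. □

The next lemma is proved in Appendix A.

*Lemma 4.2:* There is a sum $V$ of squares of linear functions, positive on $\mathbf X\setminus\{0\}$, such that for all $\theta$ and all finite $M$,

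$$\mathcal D_{f(\theta,M)}V(x)\le-|x|+\kappa_M,\qquad x\in\mathbf X,$$

where $\kappa_M<\infty$.

In particular $f(2,1)$ is regular by Lemma 2.1, so that $\eta_*<\infty$.

Call a state *$\theta$-marked* if some loop has $r_2>0$ and $d=\theta$. To describe how marks persist, we realize the network in the usual way from independent Poisson processes, one for each route and one for each buffer. The number of completions at a buffer by time $t$ is the value of its Poisson process at the total time allocated to that buffer in $[0,t]$. The following lemma is proved in Appendix B.

*Lemma 4.3:* For each $\theta\ge2$ there are integers $z_0,\dots,z_{31}$, a time $t^*$, and an event $G$ with the following properties. The event $G$ has probability at least $1/2$ and depends only on the Poisson processes of the oscillators and registers. Suppose that oscillator $j$ starts with $z_j$ customers in $p$, for each $j$, and that all other oscillator and register buffers start empty. Then on $G$, every nonidling trajectory that remains in $S(\theta,\infty)$ is unbounded and is $\theta$-marked at all times $t\ge t^*$.

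### B. Levels and Forbidden Moves

We shall choose integers $\theta_k$ and finite $M_k$, for $k\ge0$, with $\theta_{k+1}\ge\theta_k+2$. Write $S_k=S(\theta_k,M_k)$. These sets cover $\mathbf X$, so we may define

$$\operatorname{rank}(x)=\min\{k:x\in S_k\},\qquad w_0(x)=f(\theta_k,M_k)(x)\ \text{ for }k=\operatorname{rank}(x). \tag{7}$$

By Lemma 4.1 the rank never increases under $w_0$. Hence the behavior of $w_0$ on $S_0\cup\dots\cup S_k$ depends only on the parameters of levels $0,\dots,k$.

A *$k$-certificate* for a state $y$ is a set $J$ of at most two components, not all empty in $y$, such that for each $j<k$ some member of $J$ violates a condition defining $S_j$. Every state that agrees with $y$ on $J$ then has rank at least $k$. Because there are three keys, some key always lies outside $J$.

Level $k$ starts from a finite set $Y_k$ of states having $k$-certificates. For $k=0$ take $Y_0=\{e_0\}$, where $e_0$ is any state reached from $0$ by one arrival. Choose $\theta_k$ so that

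$$\theta_k\ge|y|+2\quad\text{for all }y\in Y_k,$$

and $\theta_k\ge\theta_{k-1}+2$ if $k\ge1$. The parameter $M_k$ will be chosen in Section V.

For each $y\in Y_k$, fix a $k$-certificate $J$ and a key outside $J$. For $0\le i\le\theta_k$, let $y^i$ agree with $y$ outside this key, and give the key the contents

$$c_1=2\theta_k,\qquad c_2=2\theta_k-i,\qquad r_2=i,\qquad a_1=a_2=r_1=0 .$$

The *forbidden moves of level $k$* are the following.

- **F1)** All moves that leave $S_k$ from a $\theta_k$-marked state $x\in S_k$ with $|x|<M_k$.
- **F2)** For $y\in Y_k$ and $0\le i<\theta_k$, the completion at $c_1$ in the chosen key, from the state $y^i$.

There are finitely many such moves. Let $Y_{k+1}$ be the set of their endpoints. An action or a policy is *obedient* if it never selects a buffer whose service completion would be a forbidden move.

The next lemma allows the construction to continue. Its main point is that certificates do not grow from one level to the next.

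*Lemma 4.4:* A forbidden move of level $k$ starts at a state of rank $k$ and ends at a state having a $(k+1)$-certificate. Consequently $w_0$ is obedient.

*Proof:* In case F1), the marked loop has $r_2>0$ and $d=\theta_k$. It violates C2) for every $j<k$, so the starting state has rank $k$. By Lemma 4.1 the move is not a completion at $r_2$. Afterwards the same loop therefore has $r_2>0$ and $d\ge\theta_k-1>\theta_j$ for all $j<k$. This loop, together with a component that violates the conditions of $S_k$, is a $(k+1)$-certificate.

In case F2), we have $y\in S_k$ by the choice of $\theta_k$. In $y^i$ the chosen key has $r_1=0$ and $d=i\le\theta_k$, so $y^i\in S_k$. Since $y^i$ agrees with $y$ on $J$, its rank is $k$. After the move the key has

$$r_1=1,\qquad r_2=i,\qquad c_2>\theta_k,\qquad d=i-1<\theta_k-1,$$

and so violates C4) for $S_k$.

Suppose that this key satisfies the conditions of $S_j$ for some $j<k$. Then C4) gives $i\ge\theta_j$. In particular $r_2>0$, and C2) gives $i-1\le\theta_j$. Thus $\theta_j\in\{i-1,i\}$, which is possible for at most one $j$. If there is such a $j$, some member of $J$ excludes $S_j$, and that member and the key form a $(k+1)$-certificate. If there is none, the key alone is a certificate.

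Finally, a forbidden move of level $k$ leaves $S_k$ from a state of rank $k$, and $w_0$ makes no such move. □

### C. Obedience Is Expensive

*Lemma 4.5:* Fix the levels below $k$, together with $Y_k$ and $\theta_k$. There is $\delta_k>0$ such that, for all sufficiently large $M_k$, every policy $w$ that avoids the forbidden moves of level $k$ satisfies

$$\mathbf E^w_y[\sigma]\ge\delta_kM_k,\qquad y\in Y_k .$$

*Proof:* Write $\theta=\theta_k$, and take $z_j$, $t^*$, and $G$ from Lemma 4.3. Under any policy, the next event has probability at least $1/\Lambda$ of being an arrival to a prescribed route. The same is true of a completion at a prescribed nonempty station. Starting from $y$, prescribe the following events.

1. Completions occur in the chosen key until it is empty.
2. The key receives $2\theta$ arrivals of each type, followed by $4\theta$ completions at its station $B$. The state is now $y^0$.
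3. There are $\theta$ completions at its station $C$. By F2) they all occur at $c_2$. The state is now $y^\theta$, which is $\theta$-marked and lies in $S_k$.
4. Completions occur in the oscillators and registers until these are empty.
5. For each $j$, buffer $p$ of oscillator $j$ receives $z_j$ arrivals.

The number of events is bounded independently of $w$ and $M_k$. The whole sequence therefore has probability at least some $\delta>0$ that is independent of both. The network does not empty along the way: the components in $J$ are untouched during steps 1)–3), and the key is nonempty afterwards. During steps 4) and 5) the key keeps the state marked. If $M_k$ is large, F1) then keeps the state in $S_k$.

Restart the clock, with fresh Poisson processes. Let $\zeta$ be the first time at which the state is unmarked or $|\Phi_t|\ge M_k$. Let $\Phi'$ follow $w$ up to time $\zeta$, and $f(\theta,\infty)$ afterwards.

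We claim that $\Phi'$ remains in $S(\theta,\infty)$. By F1), each move up to time $\zeta$ ends at a state of $S_k$ with population below $M_k$, and such a state lies in $S(\theta,\infty)$. Arrivals, and the moves after $\zeta$, are covered by Lemma 4.1.

Let $G'$ be the event that the Poisson processes of the chosen key have no points in $[0,t^*]$. It is independent of $G$ and has probability at least $e^{-\Lambda t^*}$. On $G\cap G'$ the key marks $\Phi'$ up to time $t^*$. By Lemma 4.3, $\Phi'$ is also marked at all later times and is unbounded. Hence $\zeta<\infty$, $|\Phi_\zeta|\ge M_k$, and the network has not emptied by time $\zeta$.

From population $M_k$ the expected time to empty is at least $M_k/\Lambda$. The lemma follows with $\delta_k=\delta e^{-\Lambda t^*}/(2\Lambda)$. □

## V. Suboptimality

*Proof of Theorem 3.1:* We first prove 1), for any choice of the $M_k$. Put

$$\kappa(x)=\max\{\kappa_{M_j}:j\le\operatorname{rank}(x)\}.$$

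The drift inequality follows from (7) and Lemma 4.2, and $\kappa$ cannot increase because the rank cannot.

On the closed set $Z=S_0\cup\dots\cup S_k$, the function $\kappa$ is bounded by a constant $\bar\kappa$. Lemma 2.1 with $g=V$ gives $T_{w_0}\le V+b(\bar\kappa)$ on $Z$, and

$$h_0(x)\le\mathbf E_x^{w_0}\int_0^\sigma|\Phi_t|\,dt\le V(x)+\bar\kappa\,[V(x)+b(\bar\kappa)],\qquad x\in Z .$$

Thus $w_0$ is regular, and $h_0$ is bounded by a quadratic on $Z$.

The function $\sqrt V$ is Lipschitz. By concavity, $\mathcal D_{w_0}\sqrt V\le\mathcal D_{w_0}V/(2\sqrt V)$, and this is below a negative constant outside a finite subset of $Z$. For small $\beta>0$, the function $\exp(\beta\sqrt V)$ therefore satisfies the geometric drift condition on $Z$. This gives geometric ergodicity [13, Th. 15.0.1] and proves 1).

We now choose the $M_k$, always large enough for Lemma 4.5 to apply. Take $M_0$ so that

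$$\delta_0M_0>L+\Lambda b(L).$$

If a regular policy $w$ has $\eta_w<L$, then by Lemma 2.1,

$$T_w(e_0)\le\sum_e\,[h_w(e)+b(L)]\le L+\Lambda b(L).$$

Comparing with Lemma 4.5, we conclude that

$$\eta_w\ge L\quad\text{for every regular obedient policy }w. \tag{8}$$

Since $0\in S_0$, level $0$ determines $\eta_0$, and hence $b=b(\eta_0)$. Suppose that levels $0,\dots,k$ have been fixed. They determine $h_0$ at all states of rank at most $k$. Let $U_k$ be the largest value of $e^{\eta_0}(h_0+b)$ over the finitely many starting states of forbidden moves of level $k$. The same levels determine $Y_{k+1}$. Choose $\theta_{k+1}$ as in Section IV-B, and then $M_{k+1}$ so that

$$\delta_{k+1}M_{k+1}>\Lambda U_k+\eta_0 .$$

This completes the definition of $w_0$.

These choices have the following consequence. Let $w$ be a regular obedient policy satisfying

$$T_w\le h_w+b\le e^{\eta_0}(h_0+b). \tag{9}$$

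Let $u$ be an action at $x$ that permits a forbidden move $x\to y$ of level $k$. The function $h_w+b$ is nonnegative, the move has rate at least one, and $y\in Y_{k+1}$. Therefore

$$\mathcal D_uh_w(x)\ge[h_w(y)+b]-\Lambda[h_w(x)+b]\ge\delta_{k+1}M_{k+1}-\Lambda U_k>\eta_0 . \tag{10}$$

To prove 2), suppose that $w_{n-1}$ is obedient. It satisfies (9) by Lemma 2.2. Since $\eta_{n-1}\le\eta_0$, inequalities (5) and (10) show that $w_n$ is obedient. By Lemma 4.4 and induction, every $w_n$ is obedient, and (8) gives $\eta_n\ge L$.

A pointwise accumulation point $w$ of the sequence is also obedient. Passing to the limit in (2) gives $|x|+\mathcal D_wh=\lim\eta_n$, where $h=\lim h_n\ge-b$. Hence $w$ is regular by Lemma 2.1, and (8) applies to it.

To prove 3), let $\mathcal O$ be the set of regular obedient policies, and define

$$\eta^\circ=\inf_{w\in\mathcal O}\eta_w\in[L,\eta_0],\qquad g(x)=\inf_{w\in\mathcal O}g_{w,\eta^\circ}(x).$$

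Then $g$ is finite, $g\ge-b$, and $g(0)=0$. Let $w^\circ(x)$ minimize $P_ug(x)$, or equivalently $\mathcal D_ug(x)$, over obedient actions. For $x\ne0$ and $w\in\mathcal O$,

$$g_{w,\eta^\circ}(x)=\frac{|x|-\eta^\circ}{\Lambda}+P_wg_{w,\eta^\circ}(x)\ge\frac{|x|-\eta^\circ}{\Lambda}+P_{w^\circ}g(x).$$

Taking the infimum over $w$ gives $|x|+\mathcal D_{w^\circ}g(x)\le\eta^\circ$ for $x\neq0$. By Lemma 2.1, $w^\circ\in\mathcal O$ and $g\ge g_{w^\circ,\eta^\circ}$. The definition of $g$ then forces $g=g_{w^\circ,\eta^\circ}$.

Next choose policies $w\in\mathcal O$ with $\eta_w\le\eta_0$ and $\eta_w\to\eta^\circ$. For these, $\sum_eT_w(e)\le\eta_0+\Lambda b$, so (3) yields $\sum_eg(e)\le\eta^\circ$. Applying (3) to $w^\circ$ gives $\eta_{w^\circ}\le\eta^\circ$. Hence $\eta_{w^\circ}=\eta^\circ$ and $g=h_{w^\circ}$.

By (2) and the choice of $w^\circ$, equation (4) holds when the minimum is restricted to obedient actions. Moreover,

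$$T_{w^\circ}\le g+b\le h_0+b+(\eta_0-\eta^\circ)T_{w_0}\le(1+\eta_0)(h_0+b).$$

Thus $w^\circ$ satisfies (9), and (10) shows that every other action gives a larger value in (4). □

*Proof of Corollary 3.2:* Let $w$ agree with $w^\circ$ outside a finite set $F$ containing $0$, and write $h=h_{w^\circ}$. As in Lemma 2.1, the number of visits to $F$ before $\sigma$ has finite mean under $w$. The excursions outside $F$ are those of $w^\circ$, and all but the first start from a fixed finite set. Hence $w$ is regular.

For $x\notin F$, with $\tau$ the entrance time to $F$, the strong Markov property gives

$$h(x)=\mathbf E_x\Big[\int_0^\tau(|\Phi_t|-\eta^\circ)\,dt+h(\Phi_\tau)\Big]$$

under either policy. For $x\in F\setminus\{0\}$, with $\tau$ the first jump time, (4) gives the same relation under $w$ with "$\le$" in place of equality. Iterate over the successive visits to $F$ before $\sigma$. Since $h$ is bounded on $F$ and $h(0)=0$, we obtain $h\le g_{w,\eta^\circ}$. Now (3) gives $\eta_w\ge\eta^\circ$. □

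## VI. Conclusions and Extensions

For nonidling networks with several routes, regularity of the initial policy ensures that the PIA converges but places no bound on the cost of the limit. The growth hypothesis in [12] therefore cannot be dropped in this class. It cannot even be localized to the states reachable from each initial condition.

Neither longer lookahead nor a switch to value iteration repairs the failure. Since $h_{w^\circ}$ solves (4), the policy $w^\circ$ is optimal over every finite horizon with terminal cost $h_{w^\circ}$. Relative value iteration started from this solution does not move.

Three questions remain open here.

1. Is there an example with a single route? Lemma 4.5 needs a key that can be supplied with customers while all other stations stand still, and this uses separate arrival streams.
2. Is there an example in which the initial policy is irreducible on all of $\mathbf X$? Under our $w_0$, the states of positive rank are transient.
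3. How small can such a network be? We have not tried to minimize the size of $\mathcal N$.

## Appendix A: The Drift Inequality

*Proof of Lemma 4.2:* Write $\mathcal D=\mathcal D_{f(\theta,M)}$. For a linear function $W$ we have $\mathcal D(W^2)=2W\,\mathcal DW+O(1)$.

In an oscillator, let $E=p+p'$. Then $\mathcal DE\le2-200\cdot\mathbf 1\{E>M\}$, so

$$\mathcal D(E^2)\le-E+O(M).$$

The workload $W_A=p/200+\frac23(p'+q')$ satisfies $\mathcal DW_A=\rho-\mathbf 1\{A\text{ is busy}\}$, where $\rho=\frac1{200}+\frac23$. If $A$ is empty, then $W_A=\frac23p'\le E$. Hence

$$\mathcal D(W_A^2)\le-2(1-\rho)W_A+2E+O(1).$$

The symmetric bound holds for $W_{A'}=p'/200+\frac23(p+q)$.

For a loop, let $W$ be the total mean remaining service time of its customers. For a register, add to this the term $\rho_1(p+q)$ from its oscillator. Then $\mathcal DW\le\rho_1+\rho_2-\mathbf 1\{\text{the loop is nonempty}\}$. An empty register has $W\le2W_{A'}$, and an empty key has $W=0$. Hence

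$$\mathcal D(W^2)\le-2(1-\rho_1-\rho_2)W+4W_{A'}+O(1),$$

where the term $4W_{A'}$ is absent for a key.

Every buffer has a positive coefficient in one of these nonnegative linear functions. Summing over components, put

$$V=\alpha_1\sum W^2+\alpha_2\sum(W_A^2+W_{A'}^2)+\alpha_3\sum E^2 .$$

The lemma follows on choosing $\alpha_1$, then $\alpha_2$, then $\alpha_3$ sufficiently large. These choices do not depend on $\theta$ or $M$. □

## Appendix B: Persistence of the Mark

*Proof of Lemma 4.3:* Let $m$ be a large integer with $m^{2/3}\ge\theta$, and put $z_j=\lceil4^{j/32}m\rceil$. Let $G$ be the event that each Poisson process $N$ of the oscillators and registers, of rate $\mu$ say, satisfies

$$|N(t)-\mu t|\le(m+t)^{2/3}\qquad\text{for all }t\ge0 .$$

Since $N(t)-\mu t=o(t^{2/3})$ almost surely, $\mathbf P(G)\ge1/2$ for large $m$.

The rest of the argument is deterministic. It concerns an arbitrary nonidling trajectory in $S(\theta,\infty)$ on the event $G$. Constants in $O(\cdot)$ are absolute, and $m$ is taken large in terms of them.

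We use the following fact throughout. Let $v\ge m$ and $\varepsilon=v^{2/3}$. On any subinterval of $[0,11v]$, each count of arrivals or completions differs from its rate times the elapsed or allocated time by at most $2(12v)^{2/3}<11\varepsilon$.

*Step 1: One phase of an oscillator.* Say that a *phase of size* $v\ge m$ begins at time $s$ if the following hold:

- $s\le4v$;
- one route has $v$ customers in its fast buffer and none in its slow buffer;
- the other route has at most $23v^{2/3}$ customers in the oscillator.

A phase of size $z_j$ begins in oscillator $j$ at time $0$. We show that each phase is followed by another, with the routes interchanged.

By symmetry suppose that the $v$ customers are in $p$. Put $\varepsilon=v^{2/3}$ and measure time from $s$. At most $t+O(\varepsilon)$ customers are available to $q'$ by time $t$, so $A$ spends at most $2t/3+O(\varepsilon)$ on $q'$. Let $t_1=C_0\varepsilon$, with $C_0$ a large absolute constant. Buffer $p$ is nonempty on $[0,t_1]$, and hence

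$$q(t_1)\ge\big(\tfrac{200}3-\tfrac32\big)t_1-O(\varepsilon)>24\varepsilon .$$

Let $t_2$ be the first time after $t_1$ at which $q\le\theta$, or $3v$ if this is smaller. By C1), $q'=0$ on $[t_1,t_2)$. On this interval $A$ therefore serves $p$ whenever $p>0$. There are also no completions at $p'$, so $A'$ spends time $O(\varepsilon)$ on $p'$ and the rest on $q$. Thus

$$p(t)+q(t)=v-t/2+O(\varepsilon),\qquad 0\le t\le t_2 . \tag{11}$$

It follows that $t_2<3v$. The jump at $t_2$ is then a completion at $q$, so $q(t_2)=\theta$ and $q'(t_2)=0$.

If $p$ were positive throughout $[t_1,t_2]$, we would have $q(t_2)\ge q(t_1)-22\varepsilon>\theta$. So $p$ vanishes somewhere in this interval. After its last zero it is served continuously at rate $200$, which gives $p(t_2)\le22\varepsilon$. Hence $p(t_2)+q(t_2)\le23\varepsilon$, and (11) yields

$$t_2=2v+O(\varepsilon),\qquad p'(t_2)=2v+O(\varepsilon).$$

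Since $s+t_2\le6v+O(\varepsilon)\le4p'(t_2)$, a phase of size $p'(t_2)\ge v$ begins at this time. During the phase just described, $q$ has $3t/2+O(\varepsilon)$ completions by time $t$, while $q'$ has $O(\varepsilon)$.

Let $v_l$ and $s_l$ be the successive sizes and starting times, with $v_0=z_j$ and $s_0=0$. Both $v_{l+1}$ and $s_{l+1}-s_l$ equal $2v_l+O(v_l^{2/3})$. The sizes grow geometrically, so $\sum_lv_l^{-1/3}=O(m^{-1/3})$. Therefore, uniformly in $l$,

$$v_l=2^lz_j\,(1+O(m^{-1/3})),\qquad s_l=2(2^l-1)z_j\,(1+O(m^{-1/3})). \tag{12}$$

In particular the trajectory is unbounded.

*Step 2: The register is nearly empty between cycles.* A *cycle* consists of phases $l$ and $l+1$ with $l$ even. Put $v=v_l$ and $\varepsilon=v^{2/3}$, and measure time from $s_l$. The cycle has length $6v+O(\varepsilon)$. By Step 1, the numbers of customers entering the register by time $t$ in the cycle are

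$$\tfrac32\min(t,2v)+O(\varepsilon)\ \text{ of type 1},\qquad t+O(\varepsilon)\ \text{ of type 2}. \tag{13}$$

We claim that the register holds at most $C_1\varepsilon$ customers at the start of each cycle, for an absolute constant $C_1$. It is empty at the start of the first cycle. If the claim holds at the start of some cycle, the total mean work available up to time $6v$ is at most

$$(3\rho_1+6\rho_2)v+O(\varepsilon)+C_1\varepsilon<3.6v .$$

A nonempty register has a busy server, so the register must be empty at some time in $[2v,6v]$. After the last time in the cycle at which it is empty, work arrives at rate $\rho_2<1$ and is removed at rate at least one, up to errors $O(\varepsilon)$. Its content at the end of the cycle is thus $O(\varepsilon)$, with a constant that does not involve $C_1$. Taking $C_1$ to be this constant proves the claim.

*Step 3: The register fills.* Let $t\le2v$. By (13) and Step 2, the total time for which $B$ is busy in $[0,t]$ is at most

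$$\big(\tfrac32\cdot\tfrac2{200}+\tfrac1{200}+\tfrac1{10}\big)t+O(\varepsilon)=0.12t+O(\varepsilon).$$

If $t$ exceeds a suitable multiple of $\varepsilon$, then $B$ is empty at some time in $[0.88t-O(\varepsilon),t]$. At that time all type 1 customers who have entered the register have passed through $a_1$. Consequently

$$c_1(t)\ge\tfrac32(0.88t)-\tfrac54t-O(\varepsilon)=0.07t-O(\varepsilon).$$

Hence there is $\tau_1=O(\varepsilon)$ such that $c_1>\theta$ on $[\tau_1,2v]$.

Let $\tau_2$ be the first time after $\tau_1$ at which $c_1\le\theta$, or $3v$ if this is smaller. By C2), $r_2=0$ on $[\tau_1,\tau_2)$. There are thus no completions at $c_2$ in this interval, and $C$ spends all but $O(\varepsilon)$ of it on $c_1$.

During the same interval, every customer at $B$ has service rate $200$. Customers join $B$ at total rate at most $\frac32+1+\frac54$, up to an error $O(\varepsilon)$ on any subinterval. Since $B$ holds $O(\varepsilon)$ customers at $\tau_1$, it holds $O(\varepsilon)$ throughout $[\tau_1,\tau_2]$. It follows that $c_1(t)=3v-5t/4+O(\varepsilon)$ on $[2v,\tau_2]$. Hence $\tau_2<3v$, and

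$$\tau_2=\tfrac{12}5v+O(\varepsilon),\qquad c_1(\tau_2)=\theta,\qquad c_2(\tau_2)=\tfrac{12}5v+O(\varepsilon).$$

*Step 4: The register holds the mark.* Buffer $c_2$ has service rate $12$. It is therefore nonempty on $[\tau_2,\tau_3]$, for some $\tau_3=\tau_2+v/5-O(\varepsilon)$. On this interval a completion at $c_1$ when $c_1=\theta$ would violate C3), so $c_1\ge\theta$ throughout.

By (13) and Step 3, only $O(\varepsilon)$ customers join $c_1$ during $[\tau_2,\tau_3]$. There are thus only $O(\varepsilon)$ completions at $c_1$, and $C$ spends all but $O(\varepsilon)$ of the interval on $c_2$. This gives

$$r_2(t)\ge(12-10)(t-\tau_2)-O(\varepsilon),\qquad\tau_2\le t\le\tau_3 .$$

Whenever $r_2>0$, condition C2) gives $c_1\le\theta$, and so $c_1=\theta$. The register therefore marks the state throughout an interval

$$\big[\tfrac{12}5v+O(\varepsilon),\ \tfrac{13}5v-O(\varepsilon)\big].$$

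*Step 5: The intervals overlap.* Return to the original clock and apply (12) with $l=2i$. Register $j$ marks the state on an interval with endpoints

$$4^{i+j/32}\,m\,\big(\tfrac{22}5+O(4^{-i}+m^{-1/3})\big)\quad\text{and}\quad4^{i+j/32}\,m\,\big(\tfrac{23}5+O(4^{-i}+m^{-1/3})\big).$$

As $i\ge0$ and $0\le j\le31$ vary, the numbers $4^{i+j/32}$ form a geometric progression with ratio

$$4^{1/32}<1.0443<\tfrac{23}{22}.$$

For large $m$, consecutive intervals therefore overlap once $i$ exceeds an absolute constant $i_0$. They cover $[t^*,\infty)$ with $t^*=5\cdot4^{i_0+1}m$. □
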